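# Only Mixtures of Resolvents Are Averages Over Graph Resolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplace-transform propagation makes graph neural networks continuous under coarse-graining. We ask when such propagation is itself coarse-graining. For which filters $\psi$ is $\psi(L)$, on every graph, an average of pooling maps $J^\uparrow J^\downarrow$ over partitions into connected clusters? Random spanning forests are known to achieve this for the resolvent. We prove that mixtures of resolvents are the only examples, and that this statement is stable without any loss. For every filter, the worst-case error of the best graph-dependent random pooling equals the uniform distance from the filter to the mixtures of resolvents. Spanning forests are therefore minimax optimal, and the heat kernel can be matched up to an operator-norm error of about $0.102$, but no better. The obstruction is branching, and it already appears on unweighted trees. We also classify the filters obtained on paths and in the limit of repeated pooling.

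## 1 Introduction

Koke et al. (2026) showed that standard graph neural networks (GNNs) can assign very different embeddings to a graph and to its coarse-grained version. They restore continuity by propagating information with Laplace transforms of the heat flow,
$$\psi(L)=\int e^{-tL}\,d\hat\psi(t).$$
Their theory relates these filters to the map $J^\uparrow J^\downarrow$, which averages a signal over clusters. The relation is a limit: as the edge weights inside the clusters diverge, propagation factors through the coarse graph.

We ask whether there is also an exact relation, at the given edge weights:

> **Which propagation matrices $\psi(L)$ are averages over the resolutions of the graph?**

For such a filter, the dense matrix $\psi(L)$ has an unbiased estimator that consists of a single pooling step. Once the clusters are drawn, this step takes linear time. Conversely, the answer determines which spectral filters can be imitated by mean pooling.

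One example is known. Averaging over the trees of a random spanning forest gives the resolvent (Avena & Gaudillière, 2018; Pilavci et al., 2021). To our knowledge, no converse was known. Appendix A discusses earlier work.

We make the following **contributions**:

- We identify a **structural obstruction** to representing filters by pooling. It occurs at nodes with many branches.
- We show that it is the only obstruction: **the filters that are averages over resolutions are exactly the mixtures of resolvents**.
- We determine the **exact worst-case error** of pooling for every other filter, and show that **spanning forests attain it**.
- We classify what is gained on **paths** and by **repeated pooling**. No fixed number of rounds produces the heat kernel.

## 2 Graphs, Filters and Resolutions

### 2.1 Graphs and their Filters

Graphs are finite, connected and undirected. They carry node weights $\mu_v>0$ and edge weights $A_{uv}\ge0$. With $M=\operatorname{diag}(\mu_v)$ and degree matrix $D$, the Laplacian is $L=M^{-1}(D-A)$. Norms and the semidefinite order $\preceq$ refer to the inner product $\langle f,g\rangle=f^\top Mg$. A graph is *unweighted* if all node weights and all non-zero edge weights equal one.

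We write $\rho_s(\lambda)=(1+s\lambda)^{-1}$ for the resolvent filter. At the endpoints we set $\rho_0=1$, and we let $\rho_\infty$ equal $1$ at $\lambda=0$ and vanish elsewhere.

**Definition 2.1.** The class $\mathcal R$ of **resolvent mixtures** consists of the functions
$$\phi(\lambda)=\int_{[0,\infty]}\rho_s(\lambda)\,d\nu(s),$$
where $\nu$ is a probability measure.

### 2.2 Averages over Resolutions

A **resolution** $\pi$ of $G$ is a partition of its nodes into clusters that induce connected subgraphs. These are the partitions that arise when a set of edge weights tends to infinity. Let $J^\downarrow$ take weighted cluster averages, and let $J^\uparrow$ copy them back to the nodes. Then $E_\pi:=J^\uparrow J^\downarrow$ is an orthogonal projection, with entries
$$[E_\pi]_{uv}=\begin{cases}\mu_v/\mu(C)&\text{if $u,v$ lie in the same cluster } C,\\0&\text{otherwise.}\end{cases}$$

**Definition 2.2.** The set $\mathcal P(G)$ of **pooling averages** is the convex hull of the matrices $E_\pi$.

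Every $T\in\mathcal P(G)$ is self-adjoint and satisfies $0\preceq T\preceq I$ and $T\mathbf 1=\mathbf 1$. The distribution of $\pi$ may depend on the graph in any way. Convex skip connections are included, since the partition into singletons gives $I$. So are pooling hierarchies, since a product of nested projections equals the coarsest of them.

To treat exact and approximate representations together, we use pairs of bounds. Throughout, $\psi_-$ and $\psi_+$ are real functions that are continuous on $(0,\infty)$. We set $\psi_\pm(0)=1$.

**Definition 2.3.** A graph **admits** the pair $(\psi_-,\psi_+)$ if some $T\in\mathcal P(G)$ satisfies $\psi_-(L)\preceq T\preceq\psi_+(L)$.

## 3 The Known Example: Random Spanning Forests

Fix $0<s<\infty$. Draw a spanning forest $F$, in which isolated nodes count as trees, with probability proportional to
$$\prod_{e\in F}sA_e\prod_{\text{trees } C\text{ of }F}\mu(C).\tag{1}$$
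Its trees form a resolution $\pi(F)$. The following identity is known (Chebotarev & Shamis, 1997; Avena & Gaudillière, 2018; Pilavci et al., 2021).

**Lemma 3.1.** $\mathbb E[E_{\pi(F)}]=(I+sL)^{-1}$.

*Proof.* Choose a root in each tree with probability proportional to $\mu$. A rooted forest then has weight $\prod_e sA_e\prod_{\text{roots }r}\mu_r$. The all-minors matrix-tree theorem (Chaiken, 1982) states that $[(M+s(D-A))^{-1}]_{uv}\,\mu_v$ is the probability that the tree of $u$ is rooted at $v$. The first quantity is $[(I+sL)^{-1}]_{uv}$, and the second is $\mathbb E[E_{\pi(F)}]_{uv}$. ∎

The values $s=0$ and $s=\infty$ correspond to the finest and the coarsest resolution. Hence $\phi(L)\in\mathcal P(G)$ for every $\phi\in\mathcal R$ and every graph. Two elementary properties make such representations useful.

**Variance:** Since $E_\pi^2=E_\pi$, every random resolution with mean $T$ satisfies
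$$\mathbb E\|(E_\pi-T)X\|^2=\langle X,(T-T^2)X\rangle\le\tfrac14\|X\|^2 .$$
The number of samples needed for a given accuracy is thus independent of the graph.

**Scale continuity:** Multiply the edge weights inside the clusters of a fixed resolution by $\omega$. The terms of highest order in $\omega$ in (1) come from the forests that contain a spanning tree of every cluster. Contracting these trees gives the law (1) on the coarse graph $\underline G$. Hence, as $\omega\to\infty$, the law of $\pi(F)$ converges in total variation to the lifted law on $\underline G$. The estimator itself is continuous across scales, and not only its mean.

## 4 The Obstruction: Branching

To see what prevents other filters from arising, consider a star. Each of its resolutions consists of one cluster around the centre and a set of singleton leaves.

Suppose that many leaves are attached with the same weight $r$. Signals that sum to zero on these leaves are eigenvectors with eigenvalue $r$. The central cluster transmits only one direction, so almost all of these signals survive only through the singletons. A lower bound on the filter at $r$ therefore forces a corresponding fraction of singletons. But the same singletons also transmit signals that are constant on these leaves, and such signals consist of other frequencies.

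To quantify this, fix $0<r_1<\dots<r_k$ and $w_1,\dots,w_k>0$. They describe $k$ types of leaves, with edge weights $r_i$, occurring in proportions $w_i$. Equip $\mathbb R^k$ with $\langle v,v'\rangle_w=\sum_i w_iv_iv_i'$ and define the self-adjoint operator
$$(L_0v)_i=r_i(v_i-\bar v),\qquad \bar v=\frac{\sum_j w_jr_jv_j}{\sum_j w_jr_j}.\tag{2}$$

**Lemma 4.1.** Suppose that one of the following holds:

1. Every star with unit node weights admits $(\psi_-,\psi_+)$.
2. Every unweighted tree admits $(\psi_-(\tau\,\cdot),\psi_+(\tau\,\cdot))$ for every $\tau>0$.

Then, for all $r,w$ as above and all $v\in\mathbb R^k$,
$$\sum_i w_iv_i^2\max\{\psi_-(r_i),0\}\le\langle v,\psi_+(L_0)v\rangle_w.\tag{3}$$

The proof is in Appendix B.

## 5 The Result: Spanning Forests Are Optimal

### 5.1 Main Theorem

The inequalities (3) turn out to be a complete set of obstructions. Whenever pooling can meet a pair of spectral bounds on all graphs, a single mixture of spanning forests meets them too.

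**Theorem 5.1.** The following are equivalent.

- **(a)** Every graph admits $(\psi_-,\psi_+)$.
- **(b)** Every star with unit node weights admits $(\psi_-,\psi_+)$.
- **(c)** Every unweighted tree admits $(\psi_-(\tau\,\cdot),\psi_+(\tau\,\cdot))$ for every $\tau>0$.
- **(d)** Some $\phi\in\mathcal R$ satisfies $\psi_-\le\phi\le\psi_+$.

The proof is in Appendix C. If (d) fails, convex duality certifies this at finitely many frequencies. An extremal certificate alternates between the lower and the upper bound. Its frequencies can then be realized as the interlacing spectra in (3).

Taking $\psi_-=\psi_+$ answers our question.

**Corollary 5.2.** Let $\psi$ be continuous on $[0,\infty)$. Then $\psi(L)\in\mathcal P(G)$ for every graph if and only if $\psi\in\mathcal R$. Equivalently, $\hat\psi$ is a mixture of exponential distributions, possibly with an atom at $t=0$.

Taking $\psi_\pm=\psi\pm\varepsilon$ on $(0,\infty)$ gives the error for all other filters.

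**Corollary 5.3.** Let $\psi$ be continuous on $[0,\infty)$ with $\psi(0)=1$. Then
$$\sup_G\ \min_{T\in\mathcal P(G)}\|T-\psi(L)\|\;=\;\min_{\phi\in\mathcal R}\ \sup_{\lambda>0}|\phi(\lambda)-\psi(\lambda)|.\tag{4}$$

On the left, the pooling scheme is optimized separately for each graph, and its mean need not commute with $L$. On the right, one distribution of the forest parameter $s$ serves all graphs. In the worst case, the additional freedom gains nothing.

### 5.2 Heat Kernels and Squared Resolvents

The architectures of Koke et al. (2026) use resolvents, their squares and heat kernels. All three are scale-continuous, but (4) separates them.

**Proposition 5.4.** For $\psi(\lambda)=e^{-\lambda}$ and for $\psi(\lambda)=(1+\lambda)^{-2}$, the minimum in (4) is positive. It is attained by a single resolvent $\rho_{s_*}$, whose parameter solves
$$\max_{\lambda\ge0}(\psi-\rho_{s_*})=\max_{\lambda\ge0}(\rho_{s_*}-\psi).$$

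The proof is in Appendix D. Solving this scalar equation gives the following rounded values.

| Propagation matrix | Optimal forest parameter | Worst-case error of the best pooling |
|---|---|---|
| $(I+tL)^{-1}$ | $t$ | $0$ |
| $(I+tL)^{-2}$ | $2.72\,t$ | $0.047$ |
| $e^{-tL}$ | $1.88\,t$ | $0.102$ |

The last two matrices cannot be matched up to a fixed multiplicative factor either. Otherwise Theorem 5.1 would give $\phi\in\mathcal R$ with $\psi/C\le\phi\le C\psi$. But $\lambda\phi(\lambda)$ is non-decreasing, whereas $\lambda\psi(\lambda)\to0$.

## 6 Beyond the Obstruction: Paths and Repeated Pooling

In this section $\psi$ is continuous on $[0,\infty)$. The proofs are in Appendix E.

**Graphs without branching:** On paths, more filters become available.

**Theorem 6.1.** We have $\psi(L)\in\mathcal P(G)$ for every weighted path if and only if $\psi$ is the Laplace transform of a probability measure with a non-increasing density, possibly with an atom at $0$.

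For example, the time average $\tau^{-1}\int_0^\tau e^{-tL}dt$ is a pooling average on every path. By Corollary 5.2, it fails to be one on some graph.

**Several rounds:** Let $\mathcal P_m(G)$ be the convex hull of the products $E_{\pi_1}\cdots E_{\pi_m}$. The rounds may be correlated in any way.

**Theorem 6.2.**

1. The matrix $\psi(L)$ lies in the closure of $\bigcup_m\mathcal P_m(G)$ for every graph if and only if $\psi$ is the Laplace transform of a probability measure $\hat\psi$. In that case its distance to $\mathcal P_m(G)$ is at most $1/m$.
2. If $\psi(L)\in\mathcal P_m(G)$ for every weighted path, then on $(0,\infty)$ the measure $\hat\psi$ has a density bounded by $m/t$.

In particular, no fixed number of rounds yields the heat kernel on all graphs. The three classifications can be read off from the distribution $\hat\psi$ of diffusion times:

| Pooling | Graphs | Possible distributions $\hat\psi$ |
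|---|---|---|
| one round | all | mixtures of exponential distributions |
| one round | paths | mixtures of uniform distributions on intervals $[0,\tau]$ |
| limit of many rounds | all | all probability measures |

## 7 Discussion

Among scale-continuous filters, mixtures of resolvents are exactly those that average over the resolutions of a graph. For every other filter, the worst-case loss is given by a scalar approximation problem.

These are worst-case statements. On a hypercube, for instance, the heat kernel is an average over partitions into subcubes. They also concern convex combinations, with clusters chosen independently of the input signal.

Connectedness of the clusters matters as well. The matrix $I-e^{-L}$ is a Laplacian on the same weighted nodes. By Lemma 3.1, $(2I-e^{-L})^{-1}$ is therefore an average over arbitrary partitions, although its filter is not in $\mathcal R$.

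We leave open the classification for disconnected clusters, and the optimal error for $m\ge2$ rounds.

## A Discussion of Related Work

**Scale-continuous propagation (Koke et al., 2026; Koke, 2026):** These works prove convergence of resolvents and heat kernels when weights inside clusters diverge. We use their Laplacians, filters and coarse-graining maps, but keep the weights fixed and average over the clusters.

**Random spanning forests (Avena & Gaudillière, 2018; Avena et al., 2017; Pilavci et al., 2021):** This is the closest earlier work. It uses forests for multiresolution analysis and for unbiased estimation of the resolvent. The tree-averaging estimator and its variance appear in Pilavci et al. The implication (d)⇒(a) of Theorem 5.1 is thus known. Our contribution is the converse, which shows that no other distribution of clusters does better in the worst case.

**Spectral coarsening (Loukas, 2019; Joly & Keriven, 2024):** These works bound the error of one coarse graph on a chosen subspace of signals. Our lower bounds concern pooling alone, and hold for all distributions of resolutions.

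**Monotone matrix functions (Löwner, 1934; Sparr, 1980; Ameur, 2003):** Up to normalization, $\mathcal R$ is the class of non-negative operator decreasing functions. Testing such functions on rank-one perturbations with interlacing spectra goes back to Löwner. Duality with rational functions that are non-negative on a half-line is used by Sparr and by Ameur. Appendix C borrows both ideas, although it does not invoke their theorems. The link to pooling is supplied by Lemma 4.1.

**Functions of Stieltjes matrices (Micchelli & Willoughby, 1979):** This work connects signs of the entries of matrix functions with complete monotonicity, by means of divided differences. The necessity in Theorem 6.2(1) is essentially their observation. We include the short argument.

## B Proof of Lemma 4.1

We first diagonalize $L_0$. Put
$$Y(q)=\sum_i\frac{w_ir_i}{q+r_i}.$$
The function $\ell\mapsto Y(-\ell)$ has exactly one zero $\ell_j$ in each interval $(r_j,r_{j+1})$, and it changes sign there. The vector $u_j(i)=r_i/(r_i-\ell_j)$ satisfies $\bar u_j=1$, and hence $L_0u_j=\ell_ju_j$. Together with $u_0=\mathbf 1$, these vectors form an orthogonal eigenbasis. Write $v=\sum_{j=0}^{k-1}\alpha_ju_j$.

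### B.1 Stars

Consider the star with unit node weights that has $n_i=\lceil nw_i\rceil$ leaves of type $i$, attached with edge weight $r_i$. Let $T=\mathbb E[E_\pi]$ satisfy $\psi_-(L)\preceq T\preceq\psi_+(L)$. We let $n\to\infty$.

**Upper bound:** Take the function equal to $1$ at the centre and to $r_i/(r_i-\ell)$ on the leaves of type $i$. It is an eigenvector with eigenvalue $\ell$ whenever
$$1+\sum_i\frac{n_ir_i}{r_i-\ell}=0.$$
Divided by $n$, the left side converges to $Y(-\ell)$, locally uniformly away from the $r_i$. So there are solutions converging to each $\ell_j$.

Let $f$ be the combination of $\mathbf 1$ and these eigenvectors with coefficients $\alpha_j$. Its value $f_i$ on the leaves of type $i$ tends to $v_i$. By orthogonality and the continuity of $\psi_+$,
$$n^{-1}\langle f,Tf\rangle\le n^{-1}\langle f,\psi_+(L)f\rangle\longrightarrow\langle v,\psi_+(L_0)v\rangle_w.\tag{5}$$

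**Lower bound:** Let $\theta_i\ge0$ be the expected number of leaves of type $i$ that are singletons in $\pi$. Dropping the contribution of the central cluster gives
$$\langle f,Tf\rangle\ge\sum_i\theta_if_i^2.\tag{6}$$

The functions that are supported on the leaves of type $i$ and sum to zero form a space of dimension $n_i-1$. On this space, $L$ acts as multiplication by $r_i$. Take the trace of the compression of $T$ to it. Since $T\succeq0$, and since the central cluster contributes exactly $1$ to the trace of $E_\pi$,
$$(n_i-1)\psi_-(r_i)\le\sum_{x\text{ of type }i}T_{xx}\le\theta_i+1.$$
Thus $\liminf\theta_i/n\ge w_i\max\{\psi_-(r_i),0\}$. Together with (5) and (6), this proves (3).

### B.2 Unweighted Trees

Replace a leaf of type $i$ by a *branch*: an unweighted star on $M_i=\lceil\tau/r_i\rceil$ nodes, whose hub is joined to the centre. Use $n_i=\lceil\tau w_ir_i\rceil$ such branches, so that $n_iM_i/\tau^2\to w_i$ as $\tau\to\infty$. Let $T=\mathbb E[E_\pi]$ lie between $\psi_-(\tau L)$ and $\psi_+(\tau L)$.

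For $\lambda=\ell/\tau$, put
$$h_i(\ell)=1-\lambda-\frac{(M_i-1)\lambda}{1-\lambda}.$$
This converges to $1-\ell/r_i$, locally uniformly in $\ell$. Consider a function with value $z$ at the centre, $y$ at the hub of a branch, and $y/(1-\lambda)$ at the leaves of that branch. It satisfies $\tau Lf=\ell f$ on the branch exactly when $h_i(\ell)y=z$.

**Upper bound:** For $z=1$, the equation at the centre reads $\sum_in_i(1-1/h_i(\ell))=\lambda$. After division by $\tau$, it converges to $-\ell Y(-\ell)=0$. We obtain eigenvalues of $\tau L$ tending to each $\ell_j$. Their eigenvectors tend uniformly to $u_j(i)$ on the branches of type $i$. Define $f$ as in B.1. Then (5) holds with $\tau^2$ in place of $n$ and $\tau L$ in place of $L$.

**Lower bound:** For $z=0$, take a zero $r_i^\tau\to r_i$ of $h_i$. It gives a positive unit vector $g_b$ on each branch $b$ of type $i$, and this vector is asymptotically constant on $b$. Combinations of these $g_b$ whose coefficients sum to zero are eigenvectors of $\tau L$ with eigenvalue $r_i^\tau$.

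Let $E'_\pi$ be $E_\pi$ with the block of the central cluster removed. It is a projection, and it is block diagonal over the branches because clusters are connected. Set
$$\theta_i=\mathbb E\sum_{b\text{ of type }i}\langle g_b,E'_\pi g_b\rangle\ge0.$$
The removed block is a rank-one projection, so the trace argument gives $(n_i-1)\psi_-(r_i^\tau)\le\theta_i+1$. Moreover $f|_b=\sqrt{M_i}\,(v_ig_b+o(1))$ in norm, uniformly in $b$. Hence
$$\langle f,Tf\rangle\ge\sum_iM_i\big(v_i^2\theta_i-o(n_i)\big).$$
Dividing by $\tau^2$ and passing to the limit proves (3). ∎

## C Proof of Theorem 5.1

Lemma 3.1 gives (d)⇒(a). Statement (a) contains (b). It also contains (c), since $\tau L$ is the Laplacian of a graph with the same resolutions.

Now assume (b) or (c), so that (3) holds. Write $\psi_0=\max\{\psi_-,0\}$. Testing on a graph with two nodes shows that $\psi_0\le\psi_+$. Suppose that (d) fails. We will construct $r,w,v$ violating (3).

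### C.1 A Finite Certificate

The probability measures on $[0,\infty]$ form a weakly compact set. For each $x>0$, the condition $\psi_0(x)\le\phi(x)\le\psi_+(x)$ is closed in $\nu$. Hence there are finitely many frequencies $0<x_1<\dots<x_n$ at which no $\phi\in\mathcal R$ meets all these conditions. Choose $n$ minimal.

Call $(c,\sigma)\in\mathbb R\times\mathbb R^n$ a *certificate* if
$$H(q):=c+\sum_i\sigma_i\frac{q}{q+x_i}\ge0\qquad\text{for all }q\ge0$$
and
$$\Phi:=c+\sum_{\sigma_i>0}\sigma_i\psi_+(x_i)+\sum_{\sigma_i<0}\sigma_i\psi_0(x_i)<0.$$

Note that $q/(q+x)=\rho_{1/q}(x)$. A certificate is therefore obtained by separating the compact convex set $\{(\phi(x_i))_i:\phi\in\mathcal R\}$ from the box $\prod_i[\psi_0(x_i),\psi_+(x_i)]$.

Conversely, a certificate excludes every $\phi\in\mathcal R$ that meets the conditions at those $x_i$ with $\sigma_i\neq0$. Indeed, such a $\phi$ would satisfy $0\le c+\sum_i\sigma_i\phi(x_i)\le\Phi$. By minimality of $n$, **every certificate has all $\sigma_i\ne0$**.

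### C.2 Extremal Certificates Are Squares

Write $H(q)=N(q)/\prod_i(q+x_i)$. The map $(c,\sigma)\mapsto N$ is a linear bijection onto the real polynomials of degree at most $n$. Taking residues gives
$$\sigma_i=-\frac{N(-x_i)}{x_i\prod_{j\ne i}(x_j-x_i)}.\tag{7}$$

Fix one certificate. Let $\mathcal K$ be the cone of polynomials $N$ of degree at most $n$ such that $N\ge0$ on $[0,\infty)$ and each $\sigma_i$ either vanishes or has the sign it has in the fixed certificate. This cone is closed and contains no line, so it is generated by its extreme rays. Since $\Phi$ is linear on $\mathcal K$, some extremal $N$ is a certificate.

We claim that all complex roots of this $N$ lie in $[0,\infty)$. Otherwise $N=N_1N_2$, where $N_1$ is a real polynomial of degree one or two with $\inf_{q\ge0}N_1(q)>0$. For small $\delta>0$, both $(N_1\pm\delta)N_2$ are non-negative on $[0,\infty)$. They also have the required signs, because no $\sigma_i$ of $N$ vanishes. They thus lie in $\mathcal K$, have average $N$, and are not proportional to $N$. This contradicts extremality.

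Positive roots of $N$ have even multiplicity. Hence $N=p^2$ or $N=q\,p^2$ for a real polynomial $p$.

### C.3 A Normal Form

We now modify $H$ by adding at most two frequencies. Minimality of $n$ is no longer needed.

1. If $N=q\,p^2$, multiply $H$ by $q/(q+\delta)$, with $0<\delta<x_1$ small. The numerator becomes a square.
2. If the number of frequencies is now even, multiply $H$ by $R/(q+R)$, with $R$ large.

Each operation preserves $c=H(0)$ and the non-negativity of $H$. It multiplies the old coefficients $\sigma_i$ by factors that tend to $1$ as $\delta\to0$ or $R\to\infty$, respectively.

For a square numerator, (7) gives $(-1)^i\sigma_i\ge0$. In both operations the new frequency occupies an odd position, so its coefficient is non-positive. Since $\psi_0\ge0$, its contribution to $\Phi$ is non-positive too. Thus we still have $\Phi<0$.

We arrive at a certificate with an odd number $2k-1$ of frequencies, which we rename
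$$r_1<\ell_1<r_2<\dots<\ell_{k-1}<r_k.$$
It has the form
$$H(q)=\frac{p(q)^2}{\prod_i(q+r_i)\prod_j(q+\ell_j)}.$$
The numerator has degree at most $2k-1$, so $\deg p\le k-1$.

### C.4 Realizing the Certificate

Define $w$ and $v$ by the partial fraction expansions
$$Y(q):=\frac{\prod_j(q+\ell_j)}{\prod_i(q+r_i)}=\sum_i\frac{w_ir_i}{q+r_i},\qquad
Z(q):=\frac{p(q)}{\prod_i(q+r_i)}=\sum_i\frac{w_ir_iv_i}{q+r_i}.$$
Interlacing gives $w_i>0$, since
$$w_ir_i=\frac{\prod_j(\ell_j-r_i)}{\prod_{j\ne i}(r_j-r_i)}$$
has $i-1$ negative factors in both numerator and denominator. By Appendix B, the operator $L_0$ in (2) has the eigenvalues $0,\ell_1,\dots,\ell_{k-1}$.

For $q>0$, solve $(q+L_0)y=v$. This gives $y_i=(v_i+r_i\bar y)/(q+r_i)$. The identity $\sum_iw_ir_i(y_i-\bar y)=0$ then yields $\bar y=Z(q)/(qY(q))$. Therefore
$$q\langle v,(q+L_0)^{-1}v\rangle_w-\sum_iw_iv_i^2\frac q{q+r_i}=\frac{Z(q)^2}{Y(q)}=H(q).\tag{8}$$

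Let $\beta_0,\dots,\beta_{k-1}$ be the squared norms of the components of $v$ in the eigenspaces of $L_0$. The first term of (8) equals $\beta_0+\sum_j\beta_j\,q/(q+\ell_j)$. Comparing partial fractions, we find that $c=\beta_0$, that the coefficient at $\ell_j$ is $\beta_j$, and that the coefficient at $r_i$ is $-w_iv_i^2$. As $\psi_+(0)=1$,
$$\Phi=\langle v,\psi_+(L_0)v\rangle_w-\sum_iw_iv_i^2\psi_0(r_i).$$
By (3), this is non-negative. This contradicts $\Phi<0$ and proves (d). ∎

## D Proof of Proposition 5.4

For both filters, $(1/\psi(\lambda)-1)/\lambda$ increases strictly from a value $s_0>0$ to $\infty$. Hence, for $s>s_0$, the difference $\psi-\rho_s$ is first positive and then negative on $(0,\infty)$.

The quantities $a(s)=\max(\psi-\rho_s)$ and $b(s)=\max(\rho_s-\psi)$ are continuous in $s$. We have $a(s_0)=0<b(s_0)$, while $a(s)\to1$ and $b(s)\to0$ as $s\to\infty$. So $a(s_*)=b(s_*)=:\varepsilon_*>0$ for some $s_*>s_0$. The two maxima are attained at points $0<x_1<x_2$, in this order.

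Suppose that $\phi\in\mathcal R$ has error less than $\varepsilon_*$. Then
$$\phi(x_1)>\rho_{s_*}(x_1)\qquad\text{and}\qquad\phi(x_2)<\rho_{s_*}(x_2).$$
Put $\kappa=x_2/x_1>1$ and $h(y)=y/(\kappa-(\kappa-1)y)$. This function is increasing and convex on $[0,1]$, and $\rho_s(x_2)=h(\rho_s(x_1))$ for all $s\in[0,\infty]$. Jensen's inequality gives
$$\phi(x_2)\ge h(\phi(x_1))>h(\rho_{s_*}(x_1))=\rho_{s_*}(x_2),$$
a contradiction. ∎

## E Paths and Repeated Pooling

### E.1 Paths with Rapidly Growing Node Weights

All necessary conditions come from one family of graphs. Take the path on $\{0,\dots,n\}$ with $\mu_i=b^i$ and $A_{i,i+1}=r_ib^i$, and let $b\to\infty$. Entrywise, $L$ converges to the bidiagonal matrix
$$(L_\infty f)(i)=r_i\big(f(i)-f(i+1)\big)\quad(i<n),\qquad(L_\infty f)(n)=0.$$
Each $E_\pi$ converges to the matrix $f\mapsto f\circ g_\pi$, where $g_\pi$ sends each node to the right endpoint of its cluster.

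**Positivity:** Suppose that, on every path, $\psi(L)$ has non-negative entries and unit row sums. Then $\psi(0)=1$.

For distinct $r_i>0$, the matrix $L_\infty$ has simple spectrum. Lagrange interpolation therefore shows that $\psi(L)\to\psi(L_\infty)$. For $j<n$, the standard formula for functions of a bidiagonal matrix gives
$$[\psi(L_\infty)]_{0j}=(-1)^jr_0\cdots r_{j-1}\,\psi[r_0,\dots,r_j],$$
where the bracket denotes a divided difference. Choosing $r_i=x+ih$, we find that the forward differences satisfy $(-1)^j\Delta_h^j\psi(x)\ge0$ for all $j\ge0$ and $x,h>0$.

By the Hausdorff–Bernstein–Widder theorem (Widder, 1941, Ch. IV), a continuous function on $[0,\infty)$ with this property is the Laplace transform of a positive measure. Hence $\hat\psi$ exists and is a probability measure.

**Displacements:** Now take all $r_i=h$. Then $e^{-tL_\infty}$ describes a Poisson process of rate $h$, stopped at $n$. By dominated convergence, for $a+d<n$,
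$$[\psi(L)]_{a,a+d}\longrightarrow p_d(h):=\int e^{-ht}\frac{(ht)^d}{d!}\,d\hat\psi(t).$$

Suppose that $\psi(L)\in\mathcal P_m(G)$ on all paths. There are finitely many $m$-tuples of resolutions, so their mixing weights converge along a subsequence of values of $b$. We obtain a random map $g=g_{\pi_m}\circ\dots\circ g_{\pi_1}$ with
$$\mathbb P\big(g(a)=a+d\big)=p_d(h)\qquad(a+d<n).\tag{9}$$

Finally, let $\nu_h$ be the probability measure with density $h\,p_d(h)$ on $[d/h,(d+1)/h)$ for each $d\ge0$. By the law of large numbers for Poisson variables, $\nu_h\to\hat\psi$ weakly as $h\to\infty$.

### E.2 Proof of Theorem 6.1

**Necessity:** By E.1, $\hat\psi$ is a probability measure. For $m=1$, the event $g(0)=d+1$ implies $g(1)=d+1$. Thus (9) gives $p_{d+1}(h)\le p_d(h)$. Each $\nu_h$ therefore has a concave distribution function on $[0,\infty)$, and so does the weak limit $\hat\psi$. This is the stated condition.

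**Sufficiency:** By Khinchine's representation (Feller, 1971, Ch. V), such a measure is a mixture of uniform distributions on intervals $[0,\tau]$, $\tau\ge0$. It is thus enough to treat $T=\tau^{-1}\int_0^\tau e^{-tL}dt$ with $\tau>0$.

Number the nodes $1,\dots,n$. Put $(\nabla f)_e=f(e+1)-f(e)$, and let $W$ be the diagonal matrix of edge weights. Then
$$L=M^{-1}\nabla^\top W\nabla,\qquad \nabla e^{-tL}=e^{-tL'}\nabla,\qquad L':=\nabla M^{-1}\nabla^\top W.$$
The off-diagonal entries of $L'$ are non-positive, so $e^{-tL'}$ is entrywise non-negative. In particular, $T$ preserves monotone functions. The symmetric matrix $K=TM^{-1}$ satisfies
$$\nabla K\nabla^\top=\tau^{-1}\big(I-e^{-\tau L'}\big)W^{-1},\tag{10}$$
and the off-diagonal entries of this matrix are non-positive.

Extend $K$ by zero. For $1\le a\le b\le n$, define
$$c_{ab}=K_{ab}-K_{a-1,b}-K_{a,b+1}+K_{a-1,b+1}.$$
All these numbers are non-negative:

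- For $a>1$ and $b<n$, the number $-c_{ab}$ is the entry $(a-1,b)$ of (10).
- For $a=1$ and $b<n$, we have $c_{1b}=K_{1b}-K_{1,b+1}\ge0$. Indeed, the first column of $K$ is the image under $T$ of a non-increasing function. The case $a>1$, $b=n$ is symmetric.
- Finally, $c_{1n}=K_{1n}\ge0$.

Telescoping gives $K_{uv}=\sum_{[a,b]\ni u,v}c_{ab}$. Hence $T$ is the sum, over all intervals $[a,b]$, of the averaging block on $[a,b]$ with coefficient $\gamma_{ab}=\mu([a,b])\,c_{ab}\ge0$. Since $T\mathbf 1=\mathbf 1$, we have $\sum_{[a,b]\ni u}\gamma_{ab}=1$ for every node $u$.

Regard $\gamma_{ab}$ as a flow along an arc from $a-1$ to $b$. The last identity says that this is a unit flow from $0$ to $n$ in an acyclic network. Such a flow is a convex combination of directed paths, and each directed path is a partition into intervals. Thus $T\in\mathcal P(G)$. ∎

### E.3 Proof of Theorem 6.2

**Part 1:** Limits of products of pooling maps have non-negative entries and unit row sums. Necessity therefore follows from E.1.

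For sufficiency, draw $t$ from $\hat\psi$, and then draw $m$ independent forests with parameter $t/m$. By Lemma 3.1, the expected product is $\int(I+tL/m)^{-m}d\hat\psi(t)$. For $x\ge0$,
$$0\le(1+x/m)^{-m}-e^{-x}=\int_0^x\frac ym\Big(1+\frac ym\Big)^{-m-1}e^{-(x-y)}dy\le\frac1m,$$
since $(1+y/m)^{m+1}\ge y$. The spectral theorem gives the claimed bound.

**Part 2:** Fix $d\ge1$ and take $n=2d$ in (9). Consider the starting nodes $a\in\{0,\dots,d-1\}$ with $g(a)=a+d$. Each of them crosses the edge $\{d-1,d\}$ in one of the $m$ rounds.

Two nodes that cross this edge in the same round lie in the same cluster in that round. They are merged, and so have the same image under $g$. But the images $a+d$ are distinct. Hence there are at most $m$ such starting nodes, and taking expectations gives
$$d\,p_d(h)\le m.$$
For $t>1/h$, the density of $\nu_h$ is therefore at most $m/(t-1/h)$. Letting $h\to\infty$ shows that $\hat\psi(U)\le\int_U m\,dt/t$ for every open set $U$ with compact closure in $(0,\infty)$. This proves the claim. ∎
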